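\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{\theenumi}
\renewcommand{\theenumi}{{\rm (\roman{enumi})}}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\title{Pure Nash Equilibria in Matroid Congestion Games\\ with Complementarities and Acyclic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a congestion game with set-functional costs and complementarities, the cost of a resource depends on the set of its users, and a player pays a symmetric aggregate of the costs of her resources. Takazawa (2024) proved that such a game has a pure Nash equilibrium if the strategy spaces are matroids, the aggregation function is weakly monotone, and every cost function is nondecreasing with respect to it. We replace the monotonicity of the costs with a strictly weaker ordinal condition, acyclicity. We prove that a matroid game has a pure Nash equilibrium whenever the aggregation functions of the players are monotone in a common total preorder and the costs are acyclic in that preorder. This allows, for example, resources with nondecreasing weighted costs to appear in one game with resources whose costs are arbitrary functions of the number of users.

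For nondecreasing aggregation functions, acyclicity is also necessary in the following sense. A finite family of set functions is acyclic if and only if its sufficiently small order-preserving perturbations guarantee an equilibrium when they are used, under arbitrary renamings of the players, together with costs depending only on the number of users. We further characterize the aggregation functions that guarantee an equilibrium in all weighted matroid games with nondecreasing costs.
\begin{description}
\item[Keywords] Pure Nash Equilibrium; Congestion Game; Matroid; Non-Monotone Cost
\end{description}
\end{abstract}

\section{Introduction}

In a \emph{congestion game}, selfish players choose sets of resources, and each resource charges a cost determined by its users. Rosenthal \cite{Ros73} showed that a pure Nash equilibrium exists if every player pays the sum of these costs and the costs are \emph{anonymous}, that is, depend only on the number of users. His argument needs no monotonicity.

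Once the costs depend on who the users are, as they do when the players have weights, equilibria may disappear. The standard remedy is to assume that the strategy spaces are matroids and that an additional user never makes a resource more attractive. The second assumption excludes economies of scale, even on a single anonymous resource. This paper studies how far that assumption can be relaxed.

\subsection{Previous Work}

We first review work on the costs of the resources, and then work on how a player combines them.

\subsubsection{Weighted and Set-Functional Costs}

For weighted singleton games with nondecreasing costs, an equilibrium is obtained by minimizing the sorted vector of costs lexicographically; see, e.g., \cite{EKM07}. Games in which costs decrease with use are studied in \cite{RT06}. Ackermann, R\"oglin, and V\"ocking \cite{ARV09} carried the lexicographic argument over to weighted matroid games, and showed that the matroid assumption is, in a precise sense, maximal. Takazawa \cite{Tak19} extended their existence theorem to nondecreasing set functions.

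For arbitrary strategy spaces, Harks and Klimm \cite{HK12} proved that a set of continuous cost functions guarantees an equilibrium in weighted games exactly when it consists of affine functions, or of exponential functions with a common rate. They also showed that mixing increasing and decreasing costs can destroy all equilibria of a weighted singleton game. Kukushkin studied costs depending on the set of users under a regularity condition that is essentially anonymity in our setting \cite{Kuk16,Kuk19}, and under monotonicity with bottleneck aggregation \cite{Kuk14}.

More recent models with priorities \cite{Tak24b} or weight-scaled costs \cite{SSZ26} charge different costs to the users of one resource. They lie outside the scope of this paper.

\subsubsection{Aggregation Functions}

Feldotto, Leder, and Skopalik \cite{FLS17} replaced the sum with a general \emph{aggregation function} $g$. For unweighted matroid games, they proved that an equilibrium exists if $g$ is \emph{weakly monotone}, and that this condition is necessary in rank at least two. They also treated player-specific aggregation functions, and proposed the weighted case for further research. Related unweighted models appear in \cite{FLS18,HKM21}.

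The result closest to ours is the main theorem of Takazawa \cite{Tak24}, recalled as Theorem~\ref{THMtak} below. It allows set-functional costs and a weakly monotone $g$, provided that every cost function is nondecreasing \emph{with respect to $g$}. This proviso is absent from \cite{FLS17}, so neither of the two existence theorems contains the other.

\subsection{Our Contribution}

We call a triple $(a,b;z)$ a \emph{fork} of a set function if some set has cost $z$ and two of its subsets with one player fewer have different costs $a<b$. A \emph{cycle} is a cyclic sequence of forks in which the value $z$ of each fork lies in the interval $[a,b]$ of the preceding one. The costs are \emph{acyclic} if they have no cycle apart from a degenerate kind (Definition~\ref{DEFacyclic}).

Our main result, Theorem~\ref{THMmain}, gives a pure Nash equilibrium in every matroid game whose aggregation functions are monotone in a common total preorder and whose costs are acyclic in that preorder. The ranks and the aggregation functions may differ among the players. The theorem contains the main theorem of \cite{Tak24} and the existence results of \cite{FLS17} for matroid games. It also covers games that mix nondecreasing set functions with arbitrary anonymous costs, and games in which nondecreasing and nonincreasing set functions occupy separate ranges of costs.

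We complement the main theorem with three characterizations. The first two concern the usual order on the costs, and allow the players to be renamed independently at each resource.
\begin{itemize}
\item A finite family of set functions is acyclic if and only if its sufficiently small order-preserving perturbations, together with the anonymous functions, guarantee an equilibrium (Theorem~\ref{THMchar}). A cycle with strict inequalities yields a game without an equilibrium with no perturbation at all (Theorem~\ref{THMstrict}).
\item Among the families of set functions closed under strictly increasing transformations, exactly two are maximal for the guarantee. Each is described by one inequality (Theorem~\ref{THMordinal}), and one of them properly contains the nondecreasing set functions.
\item We determine the sets of aggregation functions for which every weighted matroid game with nondecreasing costs has an equilibrium (Theorem~\ref{THMagg}). This is the weighted counterpart of the characterization in \cite{FLS17}.
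\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{SECpre} fixes notation and states the two earlier existence theorems. Section~\ref{SECmain} introduces acyclic costs and proves the main theorem. Section~\ref{SECchar} contains the characterizations, and Section~\ref{SECconcl} lists open questions.

\section{Preliminaries}
\label{SECpre}

We write $\RR_+$ for the nonnegative reals, $X+i$ for $X\cup\{i\}$, and $X-i$ for $X\setminus\{i\}$.

\subsection{Matroids}

A nonempty family $\cS$ of subsets of a finite set $E$ is the \emph{base family of a matroid} if, whenever $S,T\in\cS$ and $e\in S\setminus T$, some $f\in T\setminus S$ satisfies $S-e+f\in\cS$. The common size of the bases is the \emph{rank}. We use the following form of the exchange axiom.

\begin{lemma}[\cite{Bru69}]
\label{LEMexchange}
If $S,T$ are bases of a matroid and $e\in S\setminus T$, then there is $f\in T\setminus S$ such that $S-e+f$ and $T-f+e$ are both bases.
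\end{lemma}

\subsection{Congestion Games with Set-Functional Costs and Complementarities}

Let $N$ and $E$ be finite sets of players and resources. Player $i$ has a strategy space $\cS_i\subseteq 2^E$. For a strategy profile $\bS=(S_i)_{i\in N}$, put $N_e(\bS)=\{i\in N\mid e\in S_i\}$. We speak of a \emph{matroid game} if every $\cS_i$ is the base family of a matroid, and of a \emph{singleton game} if every strategy has one element.

In the model of \cite{Tak24}, all strategies have the same size $r$, each resource has a cost function $c_e\colon 2^N\to\RR_+$, and player $i$ pays $g\bigl((c_e(N_e(\bS)))_{e\in S_i}\bigr)$. Here $g\colon\RR_+^r\to\RR$ is an \emph{aggregation function}, which always means a function invariant under permutations of its arguments. A profile is a \emph{pure Nash equilibrium} if no player can pay strictly less by changing only her own strategy.

A set function $c$ is \emph{anonymous} if $c(X)$ depends only on $|X|$. In a \emph{weighted} game, the players have weights $w_i\ge0$, and $c_e(X)$ is a function of $\sum_{i\in X}w_i$.

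Write $x\preceq_g y$ if $g(\bv,x)\le g(\bv,y)$ for all $\bv\in\RR_+^{r-1}$. This relation is a preorder, i.e., it is reflexive and transitive. The function $g$ is \emph{weakly monotone} if $\preceq_g$ is total.

\begin{theorem}[{\cite[Theorem 12]{FLS17}}]
\label{THMfls}
A matroid game has a pure Nash equilibrium if $g$ is weakly monotone and every $c_e$ is anonymous and nondecreasing.
\end{theorem}

The proof of this theorem in \cite{FLS17} does not use that the costs are nondecreasing.

\begin{theorem}[{\cite[Theorem 3.3]{Tak24}}]
\label{THMtak}
A matroid game has a pure Nash equilibrium if $g$ is weakly monotone and $c_e(X)\preceq_g c_e(Y)$ for all $e\in E$ and $X\subseteq Y\subseteq N$.
\end{theorem}

\section{Congestion Games with Acyclic Costs}
\label{SECmain}

\subsection{Our Model}

From now on, a game is a tuple
\[
(N,E,(\cS_i)_{i\in N},(c_e)_{e\in E},(g_i)_{i\in N}).
\]
The strategies of player $i$ have a common size $r_i\ge1$, and she has her own aggregation function $g_i\colon\RR_+^{r_i}\to\RR$. The cost function of $e$ is a map $c_e\colon 2^{U_e}\to\RR_+$, where $U_e\subseteq N$ contains every player who has $e$ in some strategy. Player $i$ pays
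\[
\gamma_i(\bS)=g_i\bigl((c_e(N_e(\bS)))_{e\in S_i}\bigr).
\]

Let $\preceq$ be a total preorder on $\RR_+$, with strict part $\prec$ and equivalence $\sim$. An aggregation function $g$ is \emph{$\preceq$-monotone} if $x\preceq y$ implies $g(\bv,x)\le g(\bv,y)$ for all $\bv$. A weakly monotone $g$ is $\preceq_g$-monotone. The $\le$-monotone functions are the nondecreasing ones, such as the sum, the maximum, and the $L^p$ norms.

\begin{definition}[Fork]
A triple $(a,b;z)$ is a \emph{fork} of $c\colon 2^U\to\RR_+$ if $a\prec b$ and there are $Y\subseteq U$ and distinct $i,j\in Y$ with
\[
a=c(Y-i),\qquad b=c(Y-j),\qquad z=c(Y).
\]
We call $z$ the \emph{head} of the fork.
\end{definition}

\begin{definition}[Acyclic costs]
\label{DEFacyclic}
A \emph{cycle} of a family $\cC$ of set functions is a sequence $(a_k,b_k;z_k)$, $k=1,\ldots,K$, of $K\ge1$ forks of members of $\cC$ such that
\[
a_k\preceq z_{k+1}\preceq b_k\qquad(k=1,\ldots,K),
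\]
where $z_{K+1}=z_1$. The cycle is \emph{strict} if $a_k\prec z_{k+1}\prec b_k$ for all $k$. It is \emph{trivial} if $z_k\sim b_k$ for all $k$, or $z_k\sim a_k$ for all $k$. The family $\cC$ is \emph{$\preceq$-acyclic} if all of its cycles are trivial.
\end{definition}

In a trivial cycle, either $z_{k+1}\preceq z_k$ for all $k$, or $z_k\preceq z_{k+1}$ for all $k$. Hence all of its heads are equivalent. An anonymous function has no forks, so adding anonymous functions to a family preserves acyclicity.

\subsection{Pure Nash Equilibria in Matroid Games}

An \emph{exchange} of player $i$ in a profile $\bS$ replaces $S_i$ with $S_i-e+f\in\cS_i$, where $e\in S_i$ and $f\notin S_i$. Its \emph{departure cost} is $c_e(N_e(\bS))$, and its \emph{arrival cost} is $c_f(N_f(\bS)+i)$. The exchange is \emph{descending} if the arrival cost is strictly below the departure cost in the preorder $\preceq$.

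\begin{theorem}
\label{THMmain}
Let $\preceq$ be a total preorder on $\RR_+$. Consider a matroid game in which every $g_i$ is $\preceq$-monotone and the family $\{c_e\mid e\in E\}$ is $\preceq$-acyclic. Then the game has a pure Nash equilibrium. More precisely, every sequence of descending exchanges is finite, and every maximal one ends in a pure Nash equilibrium.
\end{theorem}

We postpone the proof and first derive two explicit sufficient conditions.

\begin{corollary}
\label{CORineq}
A matroid game with $\preceq$-monotone aggregation functions has a pure Nash equilibrium if all of its cost functions $c$ satisfy
\begin{equation}
\label{EQmax}
c(Y-j)\preceq\max\{c(Y-i),\,c(Y)\}\qquad\text{for all $Y$ and distinct $i,j\in Y$,}
\end{equation}
or if all of them satisfy
\begin{equation}
\label{EQmin}
c(Y-i)\succeq\min\{c(Y-j),\,c(Y)\}\qquad\text{for all $Y$ and distinct $i,j\in Y$.}
\end{equation}
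The maximum and the minimum are taken with respect to $\preceq$.
\end{corollary}

\begin{proof}
Condition \eqref{EQmax} says that $b\preceq z$ for every fork $(a,b;z)$. In a cycle we then have $z_{k+1}\preceq b_k\preceq z_k$ for all $k$, which forces $z_k\sim b_k$ for all $k$. Condition \eqref{EQmin} says that $z\preceq a$ for every fork, and the argument is symmetric.
\end{proof}

Condition \eqref{EQmax} holds for every anonymous function, and for every function that is nondecreasing with respect to $\preceq$. Taking $\preceq$ to be $\preceq_g$, we recover Theorems~\ref{THMfls} and~\ref{THMtak}, and we may now use both kinds of resources in one game. The two behaviors can also meet in one resource. Indeed, \eqref{EQmax} holds if $c(X)$ is an arbitrary function of $|X|$ for $|X|\le k$, and agrees with an arbitrary $\preceq$-nondecreasing set function for $|X|>k$.

Acyclicity goes beyond \eqref{EQmax} and \eqref{EQmin}, as the next corollary shows.

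\begin{corollary}
\label{CORbands}
Partition $\RR_+$ into intervals, each labeled ``nondecreasing'' or ``nonincreasing.'' Consider a matroid game with nondecreasing aggregation functions. Suppose that each cost function either is anonymous, or takes its values on nonempty sets in one interval and is monotone as that interval is labeled. Then the game has a pure Nash equilibrium.
\end{corollary}

\begin{proof}
Use the order $\le$. The three entries of a fork lie in one interval, and hence so do all entries of a cycle. Thus all forks of the cycle satisfy $b\le z$, or all satisfy $z\le a$. The cycle is trivial as in the previous proof.
\end{proof}

The proof of Theorem~\ref{THMmain} rests on two lemmas. The first is the usual reduction to single exchanges, as in \cite{ARV09,FLS17,Tak24}.

\begin{lemma}
\label{LEMlocal}
In a matroid game with $\preceq$-monotone aggregation functions, a profile $\bS$ that admits no descending exchange is a pure Nash equilibrium.
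\end{lemma}

\begin{proof}
Fix a player $i$, and put $d(e)=c_e(N_e(\bS)+i)$ for each resource $e$ that she can use. If she plays $T\in\cS_i$, she pays $\gamma(T)=g_i((d(e))_{e\in T})$. We show $\gamma(S_i)\le\gamma(T)$ by induction on $|T\setminus S_i|$, the case $T=S_i$ being clear.

If $T\ne S_i$, Lemma~\ref{LEMexchange} gives $e\in S_i\setminus T$ and $f\in T\setminus S_i$ such that $S_i-e+f$ and $T-f+e$ are bases. The exchange from $S_i$ to $S_i-e+f$ is not descending, so $d(e)\preceq d(f)$. The induction hypothesis and the $\preceq$-monotonicity of $g_i$ give $\gamma(S_i)\le\gamma(T-f+e)\le\gamma(T)$.
\end{proof}

\begin{remark}
Every exchange that strictly lowers the cost of the player is descending, but such exchanges alone do not suffice. Let one player choose any two of four resources with constant costs $1,1,0,0$ and pay the maximum. The expensive pair is not optimal, although no single exchange lowers her cost. The statement of \cite[Lemma 3.7]{Tak24} should therefore be read with descending exchanges. The validity of Theorem~\ref{THMtak} is not affected.
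\end{remark}

The second lemma constructs a potential in the spirit of Rosenthal \cite{Ros73}, for a coloring of the sets that is required to be anonymous only locally.

\begin{lemma}
\label{LEMcolor}
Let $\chi$ assign a color in $\{0,1,*\}$ to each nonempty subset of a finite set $U$. Suppose that $\chi(Y-i)=\chi(Y-j)$ whenever $\chi(Y)\ne *$ and $i,j\in Y$ are distinct. Then there is $\pi\colon 2^U\to\ZZ$ such that, for all $Y\subseteq U$ and $i\in Y$,
\[
\pi(Y)-\pi(Y-i)=\chi(Y)\quad\text{if }\chi(Y)\ne *,
\qquad
\pi(Y)-\pi(Y-i)\ge1\quad\text{if }\chi(Y)=*.
\]
\end{lemma}

\begin{proof}
We define $\pi(Y)$ by induction on $|Y|$, starting from $\pi(\emptyset)=0$. If $\chi(Y)=*$, put $\pi(Y)=|Y|$. Otherwise put $\pi(Y)=\pi(Y-i)+\chi(Y)$ for some $i\in Y$.

The choice of $i$ does not matter. For distinct $i,j\in Y$, the sets $Y-i$ and $Y-j$ have a common color $x$. If $x=*$, then $\pi(Y-i)=|Y|-1=\pi(Y-j)$. Otherwise both values equal $\pi(Y-i-j)+x$ by induction. This proves the first assertion.

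Induction also gives $\pi(Y)\le|Y|$ for all $Y$, which implies the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THMmain}]
There are finitely many profiles. By Lemma~\ref{LEMlocal}, it thus suffices to show that no nonempty sequence of descending exchanges returns to its initial profile. Suppose that $W$ is such a sequence.

Identify equivalent costs. The costs of nonempty sets then form a finite set $\Lambda$, linearly ordered by $\preceq$. Draw an arc from $z\in\Lambda$ to $t\in\Lambda$ if $t\ne z$ and $a\preceq t\preceq b$ for some fork $(a,b;z)$ of some $c_e$. A directed cycle in this digraph would give a cycle of forks whose heads are not all equal, which is nontrivial. Hence the digraph has a topological order. That is, there is an injection $\rho\colon\Lambda\to\ZZ$ such that
\begin{equation}
\label{EQrho}
\rho(t)\le\rho(z)\qquad\text{for every fork $(a,b;z)$ and every $t\in\Lambda$ with $a\preceq t\preceq b$.}
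\end{equation}
Among all departure and arrival costs of the exchanges in $W$, let $z^*$ be the one with the largest $\rho$.

Call a map $\chi\colon\Lambda\to\{0,1,*\}$ \emph{admissible} if $\chi(a)=\chi(b)$ for every fork $(a,b;z)$ with $\chi(z)\ne *$. For an admissible $\chi$, Lemma~\ref{LEMcolor} applies to each coloring $Y\mapsto\chi(c_e(Y))$ and yields a function $\pi_e$. Define
\[
\Phi_\chi(\bS)=\sum_{e\in E}\pi_e(N_e(\bS)).
\]
When player $i$ exchanges $e$ for $f$ in $\bS$, this potential changes by
\begin{equation}
\label{EQchange}
\bigl[\pi_f(N_f(\bS)+i)-\pi_f(N_f(\bS))\bigr]-\bigl[\pi_e(N_e(\bS))-\pi_e(N_e(\bS)-i)\bigr].
\end{equation}
The first bracket equals the color of the arrival cost if that color is $0$ or $1$, and is at least $1$ if it is $*$. The same holds for the second bracket and the departure cost. Along $W$, the changes \eqref{EQchange} sum to zero. We apply this fact to two colorings.

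\medskip
\noindent\emph{Step 1: $z^*$ does not occur in $W$ both as an arrival cost and as a departure cost.}
Let $F$ be the set of forks $(a,b;z^*)$ with $a\preceq z^*\preceq b$. If $F$ is nonempty, any listing of $F$ is a cycle, and hence is trivial. So one of the following cases holds, and we define a set $H$ accordingly.
\begin{description}
\item[Case A.] Every fork in $F$ has $b=z^*$. Put $H=\{t\in\Lambda\mid t\succ z^*\}$.
\item[Case B.] $F\neq\emptyset$ and every fork in $F$ has $a=z^*$. Put $H=\{t\in\Lambda\mid t\succeq z^*\}$.
\end{description}
Let $\chi(t)=*$ if $\rho(t)>\rho(z^*)$. For the other $t$, let $\chi(t)=1$ if $t\in H$, and $\chi(t)=0$ if $t\notin H$.

To check that $\chi$ is admissible, take a fork $(a,b;z)$ with $\rho(z)\le\rho(z^*)$. By \eqref{EQrho}, neither $a$ nor $b$ has color $*$. Suppose that their colors differ. As $H$ is upward closed, $a\notin H$ and $b\in H$, so that $a\preceq z^*\preceq b$. Now \eqref{EQrho} gives $\rho(z^*)\le\rho(z)$. Hence $z=z^*$, and the fork belongs to $F$. In Case A we get $b=z^*\notin H$, and in Case B we get $a=z^*\in H$. Both are contradictions.

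No departure or arrival cost in $W$ has color $*$. Since the exchanges are descending and $H$ is upward closed, none of them increases $\Phi_\chi$. Consequently none of them decreases it. In Case A, an exchange with arrival cost $z^*$ would decrease $\Phi_\chi$ by one. In Case B, an exchange with departure cost $z^*$ would do so. This completes Step 1.

\medskip
\noindent\emph{Step 2: the contradiction.}
Let $\chi'(t)=0$ if $\rho(t)<\rho(z^*)$, and $\chi'(t)=*$ otherwise. This coloring is admissible by \eqref{EQrho}, and $z^*$ is the only departure or arrival cost in $W$ with color $*$. By \eqref{EQchange}, an exchange in $W$ strictly increases $\Phi_{\chi'}$ if its arrival cost is $z^*$, strictly decreases it if its departure cost is $z^*$, and otherwise leaves it unchanged. By the choice of $z^*$ and Step 1, exactly one of the first two kinds of exchanges occurs in $W$. Thus the total change of $\Phi_{\chi'}$ along $W$ is nonzero, a contradiction.
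\end{proof}

\section{Characterizations of Cost and Aggregation Functions}
\label{SECchar}

We now show in what sense the hypotheses of Theorem~\ref{THMmain} are necessary.

\subsection{Cost Functions Guaranteeing a Pure Nash Equilibrium}

In this subsection, $\preceq$ is the usual order $\le$, and a player in a singleton game pays the cost of her resource.

A \emph{copy} of $c\colon 2^V\to\RR_+$ is a function $X\mapsto c(\iota(X))$ on $2^U$, where $\iota\colon U\to V$ is an injection. Every fork of a copy is a fork of $c$. A game is \emph{over} a family $\cC$ if each of its cost functions is a copy of a member of $\cC$.

Let $\mathcal{A}$ be the family of all anonymous functions. For $\varepsilon>0$, let $\cC^\varepsilon$ consist of all functions $\varphi\circ c$, where $c\in\cC$ and $\varphi$ is a strictly increasing map from the range of $c$ to $\RR_+$ with $|\varphi(x)-x|<\varepsilon$ for all $x$.

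\begin{theorem}
\label{THMchar}
For a finite family $\cC$ of set functions, the following are equivalent.
\begin{enumerate}
\item\label{C1} $\cC$ is $\le$-acyclic.
\item\label{C2} For some $\varepsilon>0$, every matroid game over $\cC^\varepsilon\cup\mathcal{A}$ with nondecreasing aggregation functions has a pure Nash equilibrium.
\item\label{C3} For some $\varepsilon>0$, every singleton game over $\cC^\varepsilon\cup\mathcal{A}$ has a pure Nash equilibrium.
\end{enumerate}
\end{theorem}

The core of Theorem~\ref{THMchar} is the following statement, which involves no perturbation.

\begin{theorem}
\label{THMstrict}
If $\cC$ has a strict cycle, then some singleton game over $\cC\cup\mathcal{A}$, with at most two strategies per player, has no pure Nash equilibrium.
\end{theorem}

If only the order of the values of each function is prescribed, then the anonymous functions are not needed, and Corollary~\ref{CORineq} gives the complete answer.

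\begin{theorem}
\label{THMordinal}
Suppose that $\varphi\circ c\in\cC$ for every $c\in\cC$ and every strictly increasing $\varphi\colon\RR_+\to\RR_+$. Then every singleton game over $\cC$ has a pure Nash equilibrium if and only if all members of $\cC$ satisfy \eqref{EQmax} or all satisfy \eqref{EQmin}. In that case, so does every matroid game over $\cC$ with nondecreasing aggregation functions.
\end{theorem}

All three proofs use the following device. Let $(a,b;z)$ be a fork of $c$, arising from $Y,i,j$, and let $\alpha,\beta$ be two players. Create a resource and $|Y|-2$ \emph{immobile} players who can use only this resource. Give the resource the copy of $c$ that sends $\alpha$ to $j$, $\beta$ to $i$, and the immobile players onto $Y-i-j$. On this \emph{fork resource}, $\alpha$ pays $a$ without $\beta$, $\beta$ pays $b$ without $\alpha$, and both pay $z$ together.

\begin{lemma}
\label{LEMshort}
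If $\cC$ has a strict cycle of length at most two, then some singleton game over $\cC$, with at most two strategies per player, has no pure Nash equilibrium.
\end{lemma}

\begin{proof}
There are forks $(a,b;z)$ and $(a',b';z')$, possibly equal, with $a<z'<b$ and $a'<z<b'$. Let $\alpha$ and $\beta$ choose between the two corresponding fork resources. If they share a resource, then $\alpha$ gains by leaving, because $a'<z$ and $a<z'$. If they do not, then $\beta$ gains by joining $\alpha$, because $z'<b$ and $z<b'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THMordinal}]
Sufficiency and the last assertion follow from Corollary~\ref{CORineq}. If both \eqref{EQmax} and \eqref{EQmin} fail in $\cC$, there are a fork $(a,b;z)$ with $z<b$ and a fork $(a',b';z')$ with $a'<z'$. Transform the two functions separately so that
\[
a,z\in[2,3],\quad b=6,\qquad a'=1,\quad b',z'\in[4,5].
\]
These forks form a strict cycle, and Lemma~\ref{LEMshort} applies.
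\end{proof}

For longer cycles we build a game in which the choice of one player $o$ forces the choices of all the others, and these in turn make her deviate.

The game is built in steps. Every player who is not immobile has two resources, her \emph{home} and her \emph{target}. The cost function and the possible users of a resource are fixed when it is created. The target of $o$ is created first, and her home last. Every other mobile player is created together with her home, and is \emph{free} until she receives a target. We write $\langle x_1,\ldots,x_k\rangle$ for an anonymous resource with $k$ possible users that costs $x_j$ when it has $j$ users.

The \emph{phase} of a profile $\bS$ is $1$ if $o$ uses her target, and $0$ otherwise. For a player $p$ with home $e$, let $\kappa_p=c_e(N_e(\bS)+p)$ be the cost that she pays, or would pay, at home.

\begin{definition}
Let $0<l\le u$. A player $p$ \emph{covers} $[l,u]$, with \emph{high phase} $\tau\in\{0,1\}$, if there is $\eta>0$ with the following property. However the construction is finished, every pure Nash equilibrium of the final game satisfies $\kappa_p\ge u+\eta$ if its phase is $\tau$, and $\kappa_p\le l-\eta$ otherwise.
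\end{definition}

A player who covers $[l,u]$ also covers its closed subintervals, and covers $[l-\delta,u+\delta]$ for all sufficiently small $\delta>0$. Moreover, if every cost she can pay on her target lies in $[l,u]$, then in an equilibrium she uses her target exactly in her high phase.

\begin{lemma}
\label{LEMops}
The construction can be extended in each of the following ways. In each case, the given free players receive targets, the resulting players are the only new free players, and all other free players remain free.
\begin{enumerate}
\item\label{OPinv} From a player covering $[l,u]$, obtain one covering $[l,u]$ with the opposite high phase.
\item\label{OPmerge} From two players covering $[l,t]$ and $[t,u]$, obtain one covering $[l,u]$.
\item\label{OPsplit} From a player covering $[l,u]$, obtain two covering $[l,s]$ and $[s',u]$, for any $l\le s<s'\le u$.
\item\label{OPfork} Let $(a,b;z)$ be a fork of a member of $\cC$. If $z\le a$, then from a player covering $[z,a]$, obtain one covering every closed interval in $(z,b)$. If $b\le z$, then from a player covering $[b,z]$, obtain one covering every closed interval in $(a,z)$.
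\end{enumerate}
\end{lemma}

\begin{proof}
Below, $\delta>0$ is small enough for all costs to be positive and for the given players to cover their intervals enlarged by $2\delta$ at both ends. All statements on the choices of players refer to an equilibrium.

\ref{OPinv} Make $\langle u+\delta,l-\delta\rangle$ the target of the given player $p$ and the home of a new player $q$. Then $\kappa_q=l-\delta$ in the high phase of $p$, and $\kappa_q=u+\delta$ in the other phase.

\ref{OPmerge} Let $p_1$ cover $[l,t]$ and $p_2$ cover $[t,u]$. By \ref{OPinv}, we may assume that they have the same high phase. Make $\langle u+\delta,t,l-\delta\rangle$ the target of both and the home of a new player $q$.

In the high phase, $\kappa_{p_2}>u+\delta$, so $p_2$ uses the target. There $p_1$ pays at most $t<\kappa_{p_1}$, so she uses it too. Hence $\kappa_q=l-\delta$. In the other phase, $\kappa_{p_1}<l-\delta$, so $p_1$ stays at home. On the target $p_2$ would then pay at least $t>\kappa_{p_2}$, so she stays at home too. Hence $\kappa_q=u+\delta$.

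\ref{OPsplit} Let $t=(s+s')/2$, and assume also that $s+\delta<t<s'-\delta$. Create four players $p_1,p_2,q_1,q_2$ and three resources:
\begin{itemize}
\item $\langle u+2\delta,t,l-2\delta\rangle$, the target of the given player $p$ and the home of $p_1$ and $p_2$;
\item $\langle s+\delta,l-\delta\rangle$, the target of $p_1$ and the home of $q_1$;
\item $\langle u+\delta,s'-\delta\rangle$, the target of $p_2$ and the home of $q_2$.
\end{itemize}
In her high phase, $p$ uses her target. Then $\kappa_{p_2}\le t<s'-\delta$, so $p_2$ stays at home. This gives $\kappa_{p_1}=l-2\delta$, so $p_1$ stays at home as well. Hence $\kappa_{q_1}=s+\delta$ and $\kappa_{q_2}=u+\delta$.

In the other phase, $p$ stays at home. Then $\kappa_{p_1}\ge t>s+\delta$, so $p_1$ uses her target. This gives $\kappa_{p_2}=u+2\delta$, so $p_2$ uses her target as well. Hence $\kappa_{q_1}=l-\delta$ and $\kappa_{q_2}=s'-\delta$. Thus $q_1$ and $q_2$ are as required.

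\ref{OPfork} Make the fork resource the target of the given player $p$ and the home of a new player $q$. If $z\le a$, take $(\alpha,\beta)=(p,q)$. On this resource $p$ pays $a$ or $z$, so she uses it exactly in her high phase. Hence $\kappa_q=z$ in that phase, and $\kappa_q=b$ in the other. If $b\le z$, take $(\alpha,\beta)=(q,p)$. In the same way, $\kappa_q=z$ in the high phase of $p$, and $\kappa_q=a$ in the other.
\end{proof}

Operation \ref{OPfork} loses the point $z$ and gains the interval $(a,b)$. Along a strict cycle, each gain makes up for the next loss. We use this to pass from a covered interval to a strictly larger one.

\begin{proof}[Proof of Theorem \ref{THMstrict}]
Take a shortest strict cycle $(a_k,b_k;z_k)$, $k=1,\ldots,K$. By Lemma~\ref{LEMshort}, we may assume $K\ge3$. No single fork is then a strict cycle, so $z_k\le a_k$ or $b_k\le z_k$ for each $k$. The heads are distinct, since $z_k=z_{k'}$ with $k<k'\le K$ would make the forks $k,\ldots,k'-1$ a shorter strict cycle.

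Rotate the cycle so that $z_1$ is the smallest head, and let $z_h$ be the largest. Choose numbers with
\[
a_K<m<z_1<\lambda<\mu<M<z_h
\]
such that no $a_k$, $b_k$, or $z_k$ lies in $(z_1,\lambda]\cup[\mu,z_h)$. For the rest of this proof, redefine $z_{K+1}=m$. The inequalities $a_k<z_{k+1}<b_k$ remain true for all $k$. Put $\mu_k=\mu$ for $k\le h$, and $\mu_k=M$ for $k>h$.

We claim that, for each $k=1,\ldots,K+1$, the construction can reach a stage at which the free players are exactly
\begin{itemize}
\item a player $L_k$ covering $[\lambda,z_k]$, who is absent if $k\in\{1,K+1\}$, and
\item a player $R_k$ covering $[z_k,\mu_k]$, who is absent if $k=h$.
\end{itemize}
For $k=1$, make $\langle M,m\rangle$ the target of $o$ and the home of $R_1$. Then $\kappa_{R_1}$ is $m$ in phase $1$ and $M$ in phase $0$, so $R_1$ covers $[z_1,\mu]$. Now assume the claim for some $k\le K$. The operations below are those of Lemma~\ref{LEMops}.

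\medskip
\noindent\emph{Case 1: $z_k\le a_k$.}
Here $z_k\le a_k<z_{k+1}<b_k$. It follows that $k\notin\{h,K\}$, $\mu_{k+1}=\mu_k$, and $a_k<\mu$.

If $k+1\ne h$, use \ref{OPsplit} to turn $R_k$ into a player $p$ covering $[z_k,a_k]$ and a player $R_{k+1}$ covering $[z_{k+1},\mu_k]$. If $k+1=h$, let $p=R_k$, who covers $[z_k,a_k]$. By \ref{OPfork}, turn $p$ into a player $q$ covering every closed interval in $(z_k,b_k)$.

If $k=1$, then $q$ covers $[\lambda,z_2]$, and we let $L_2=q$. Otherwise, for small $\delta>0$, the player $L_k$ covers $[\lambda,z_k+\delta]$ and $q$ covers $[z_k+\delta,z_{k+1}]$. We obtain $L_{k+1}$ from them by \ref{OPmerge}.

\medskip
\noindent\emph{Case 2: $b_k\le z_k$.}
Here $a_k<z_{k+1}<b_k\le z_k$, so $k\ne1$ and $k+1\ne h$. Since $b_k$ exceeds a head of the cycle, we have $b_k>z_1$, and hence $b_k>\lambda$.

If $k\ne K$, use \ref{OPsplit} to turn $L_k$ into a player $L_{k+1}$ covering $[\lambda,z_{k+1}]$ and a player $p$ covering $[b_k,z_k]$. If $k=K$, let $p=L_k$, who covers $[b_k,z_k]$. By \ref{OPfork}, turn $p$ into a player $q$ covering every closed interval in $(a_k,z_k)$.

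If $k=h$, then $q$ covers $[z_{k+1},M]$, and we let $R_{k+1}=q$. Otherwise $\mu_{k+1}=\mu_k$. For small $\delta>0$, the player $q$ covers $[z_{k+1},z_k-\delta]$ and $R_k$ covers $[z_k-\delta,\mu_k]$. We obtain $R_{k+1}$ from them by \ref{OPmerge}.

\medskip
This proves the claim. At the last stage the only free player, say $p$, covers $[m,M]$. By \ref{OPinv}, we may assume that her high phase is $1$. For small $\delta>0$, finish the game by making $\langle M+\delta,m-\delta\rangle$ the target of $p$ and the home of $o$.

Suppose that this game has a pure Nash equilibrium. In phase $1$, the player $p$ uses her target. Then $o$ pays at least $m$ on her own target and would pay $m-\delta$ at home. In phase $0$, the player $p$ stays at home. Then $o$ pays $M+\delta$ at home and would pay at most $M$ on her target. In either phase $o$ gains by deviating, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THMchar}]
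\ref{C1}$\Rightarrow$\ref{C2}. Choose $\varepsilon>0$ so that any two distinct values taken by members of $\cC$ differ by at least $2\varepsilon$. For two such values $x,y$ and two perturbations $\varphi,\varphi'$, the inequality $\varphi(x)\le\varphi'(y)$ implies $x\le y$. The forks of $\varphi\circ c$ are the images of the forks of $c$. Hence every cycle of $\cC^\varepsilon$ comes from a cycle of $\cC$. The latter is trivial, and therefore so is the former. Thus $\cC^\varepsilon\cup\mathcal{A}$ is acyclic, and Theorem~\ref{THMmain} applies.

\ref{C2}$\Rightarrow$\ref{C3} is immediate.

\ref{C3}$\Rightarrow$\ref{C1}. Suppose that $\cC$ has a nontrivial cycle $(a_k,b_k;z_k)$, $k=1,\ldots,K$, where the $k$th fork belongs to $c_k\in\cC$. Indices are taken modulo $K$. Let $\varepsilon>0$. By Theorem~\ref{THMstrict}, it suffices to find a strict cycle of $\cC^\varepsilon$.

Choose reals $d_1,\ldots,d_K$ with sum zero such that $d_k<0$ if $z_k=b_k$, and $d_k>0$ if $z_k=a_k$. This is possible because the cycle is nontrivial: some $d_k$ is unconstrained, or both signs are prescribed. After scaling the $d_k$ down, we can write $d_k=t_{k+1}-t_k$ with all $t_k\in(0,1)$.

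On the range of $c_k$, define $\theta_k(z_k)=t_k$, define $\theta_k(b_k)=1$ if $b_k\ne z_k$, and let $\theta_k$ vanish elsewhere. By the choice of the $d_k$,
\[
\theta_k(a_k)<\theta_{k+1}(z_{k+1})<\theta_k(b_k)\qquad\text{for all }k.
\]
For small $\delta>0$, the maps $\varphi_k(x)=x+\delta\theta_k(x)$ are strictly increasing, and $\varphi_k\circ c_k\in\cC^\varepsilon$. Since $a_k\le z_{k+1}\le b_k$, we obtain $\varphi_k(a_k)<\varphi_{k+1}(z_{k+1})<\varphi_k(b_k)$ for all $k$. This is a strict cycle.
\end{proof}

\begin{remark}
Cycles of every length matter. For $K\ge2$, let $z_k=3k$ for $k=1,\ldots,K$ and $z_{K+1}=z_1$. Let $c_k$ be a set function on two players whose only fork is $(z_{k+1}-1,z_{k+1}+1;z_k)$. Any $K-1$ of these functions form an acyclic family, while all $K$ have a strict cycle.
\end{remark}

\begin{remark}
The counterexamples extend to every rank $r$, for the sum, the maximum, and the $L^p$ norms: give each player $r-1$ compulsory private resources of cost zero.

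The counterexamples do use the freedom to rename the players independently at each resource. The hypotheses of Theorems~\ref{THMtak} and~\ref{THMmain} are invariant under such renaming. Existence results that rely on a player having the same weight on all resources, such as those characterized in \cite{HK12}, are of a different kind and are not implied by ours.
\end{remark}

\subsection{Aggregation Functions for Weighted Games}

Finally, we keep the costs nondecreasing in the usual sense and ask which aggregation functions are allowed. Theorem~\ref{THMtak} covers all such costs only when $g$ is nondecreasing. The exact answer is as follows.

\begin{theorem}
\label{THMagg}
For a set $\cG$ of aggregation functions, possibly with different numbers of arguments, the following are equivalent.
\begin{enumerate}
\item\label{G1} For each $z\in\RR_+$ there is a sign $\sigma(z)\in\{1,-1\}$ such that
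\[
\sigma(z)\bigl(g(\bv,z)-g(\bv,x)\bigr)\ge0\qquad\text{for all $g\in\cG$, all $\bv$, and all $x\in[0,z]$.}
\]
\item\label{G2} Every matroid game with aggregation functions from $\cG$, in which each cost function is nondecreasing or anonymous, has a pure Nash equilibrium.
\item\label{G3} Every two-player weighted matroid game with aggregation functions from $\cG$ and nondecreasing costs has a pure Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{G1}$\Rightarrow$\ref{G2}. Define $x\preceq y$ by $\sigma(x)x\le\sigma(y)y$. This is a linear order on $\RR_+$. For $x<z$, we have $x\prec z$ if $\sigma(z)=1$, and $z\prec x$ if $\sigma(z)=-1$. Hence \ref{G1} says that every $g\in\cG$ is $\preceq$-monotone.

Consider a cycle $(a_k,b_k;z_k)$ of the cost functions with respect to $\preceq$. Its forks come from nondecreasing functions, so $\max\{a_k,b_k\}\le z_k$ in the usual order. Taking absolute values in
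\[
\sigma(a_k)a_k\le\sigma(z_{k+1})z_{k+1}\le\sigma(b_k)b_k
\]
gives $z_{k+1}\le\max\{a_k,b_k\}\le z_k$. Thus all heads equal one value $z$, and $a_k\preceq z\preceq b_k$ for all $k$. If $\sigma(z)=1$, then $b_k\preceq z$, so $z=b_k$ for all $k$. If $\sigma(z)=-1$, then $z\preceq a_k$, so $z=a_k$ for all $k$. The cycle is trivial, and Theorem~\ref{THMmain} applies.

\ref{G2}$\Rightarrow$\ref{G3} is immediate.

\ref{G3}$\Rightarrow$\ref{G1}. We use a weighted variant of the two-player example behind \cite[Theorem 11]{FLS17}. If \ref{G1} fails at $z$, there are $g_1,g_2\in\cG$, vectors $\bv_1,\bv_2$, and $x_1,x_2\in[0,z]$ with
\[
g_1(\bv_1,z)<g_1(\bv_1,x_1),\qquad g_2(\bv_2,z)>g_2(\bv_2,x_2).
\]
Give two players the weights $\{w_1,w_2\}=\{1,2\}$, with the lighter player having the smaller $x_i$ (ties are broken arbitrarily). There is then a nondecreasing $c\colon\RR_+\to\RR_+$ with $c(w_1)=x_1$, $c(w_2)=x_2$, and $c(3)=z$.

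Let two resources $e,f$ both charge $c$ of the total weight of their users. Player $i$ has the aggregation function $g_i$. She chooses one of $e,f$, together with compulsory private resources whose constant costs are the entries of $\bv_i$. This is a matroid game. Player $1$ strictly prefers to share a resource with player $2$, who strictly prefers to be alone. Hence there is no pure Nash equilibrium.
\end{proof}

For example, $\sum_j|x_j-1|$ is weakly monotone but violates \ref{G1} at $z=3/2$. On the other hand, $\sum_j(-1)^{\lfloor x_j\rfloor}x_j$ is neither nondecreasing nor nonincreasing, but satisfies \ref{G1} with $\sigma(z)=(-1)^{\lfloor z\rfloor}$. The condition for weighted games therefore lies strictly between monotonicity and weak monotonicity.

\section{Conclusion}
\label{SECconcl}

For matroid games whose aggregation functions are monotone in a common total preorder, we have shown that acyclic costs suffice for a pure Nash equilibrium. For the usual order, acyclicity is also necessary for a guarantee that survives renaming of the players, small perturbations, and the addition of anonymous resources. We have also characterized the aggregation functions that guarantee an equilibrium in weighted matroid games with nondecreasing costs.

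Two questions remain open. First, if perturbations are not allowed, Theorems~\ref{THMmain} and~\ref{THMstrict} do not decide the families that have a nontrivial cycle but no strict one. Second, we have proved only that descending exchanges terminate. It would be useful to know for which acyclic costs they do so in polynomially many steps.

\end{document}
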